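# Short Demonstrations Can Hide the Reward: A Computational Threshold for Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated inverse reinforcement learning (IRL), a client may hold only the first $L$ steps of an expert trajectory. We ask whether many short demonstrations can replace long ones when the reward is linear, the expert is soft-optimal, and a simulator and a forward solver are available. Let $\Lambda=1/(1-\gamma\rho)$, where $\gamma$ is the discount factor and $\rho$ is the mixing rate. Demonstrations longer than $\Lambda$ by a logarithmic factor allow polynomial-time learning. Our main result is a worst-case converse. Assuming hardness of Learning With Errors (LWE), for every fixed $\zeta>0$ and all $L\le\Lambda^{1-\zeta}$, there are environments in which the demonstrations are computationally indistinguishable from uniformly random behavior. No polynomial-time learner then beats the uniform policy by a non-negligible amount. This holds even though planning is efficient and the initial distribution covers every policy, so that polynomially many single state-action pairs determine a near-expert policy. Under subexponential LWE, the result extends to $L\le\Lambda/\mathrm{polylog}\,\Lambda$. Without any computational assumption, statistical-query learners need $\exp(\Omega(\sqrt{\Lambda/L}))$ queries or inverse precision, even with a uniform initial distribution.**

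***Index Terms*—Inverse Reinforcement Learning, Federated Learning, Maximum Likelihood Estimation, Computational-Statistical Gaps**

## I. Introduction

Federated IRL aims to assemble one reward function from small pieces of behavior recorded on many devices. Jiang, Hong, Imani, Bastian, and Lan [1] propose a federated maximum-likelihood algorithm, F-ML-IRL, for this purpose. They analyze its convergence to a stationary point using a gradient formula for complete trajectories. Their experiments give each client a single trajectory and shorten it from 1000 steps to 200. Performance declines, which they attribute to lost information.

This raises a question about the premise of the approach. Adding clients increases the number of demonstrations but does not make them longer. *Can number compensate for length?*

It cannot if important states occur only after the recordings end. We therefore remove that obstacle and let the starting states cover everything that any policy visits. One step per client is then enough statistically. We also let the reward be linear and the lower-level planning problem be efficiently solvable, so that IRL from complete trajectories is a tractable concave program.

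We show that learning from short demonstrations remains intractable in this setting. The contributions are as follows.

- **A pseudorandom expert.** Under LWE, we construct ergodic environments with polynomial coverage and efficient planning in which a soft-optimal expert's short demonstrations look uniformly random. Its normalized return is at least $1/20$, while every efficient learner's is negligible (Theorem 1).
- **An unconditional bound for aggregation.** A similar lower bound holds without assumptions for learners that see only approximate averages of single-demonstration statistics (Theorem 2).
- **A threshold.** Elementary upper bounds (Theorem 3) show that the lower bound has the right scale. Under subexponential LWE, the worst-case length needed for polynomial-time learning is $\Lambda$ up to polylogarithmic factors (Corollary 1).

The difficulty is that, with full coverage, the learner observes the decisions that make up the expert's value computation. We build a chain of decisions in which a small pseudorandom incentive at the end masks every individual decision. The value accumulated along such chains is much larger than that incentive, and it supplies the pseudorandom incentive for other chains.

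Section II discusses earlier work. Section III gives the model and an algorithm for long demonstrations. Section IV contains the results and proofs, and Section V concludes.

## II. Background and Related Works

### A. Maximum-Likelihood IRL

The behavioral model is that of Rust [2] and Ziebart et al. [3]. Zeng et al. [4] give finite-time guarantees for maximizing its likelihood, including optimality for linear rewards, and [1] federates their algorithm. Schlaginhaufen and Kamgarpour [5] prove fast statistical rates from complete episodes. Our upper bounds use the familiar telescoping of the likelihood, as in [4], [6].

Another approach first estimates the expert's policy and then derives a reward [7], [8]. It can use individual transitions. Our result shows that its first stage can be intractable even for a well-specified linear reward.

### B. Coverage and Trajectory Data

Our coverage condition is a strong form of concentrability [9]. In offline RL with value-function approximation, concentrability and realizability do not suffice for sample-efficient learning from isolated transitions [10]. Complete trajectories restore sample efficiency under linear realizability of all policies' action values [11]. These results concern statistical difficulty with unknown dynamics. Here a simulator is given and the statistical problem is easy.

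### C. Computational Lower Bounds

Computational barriers are known for RL with linear optimal values [12], for exploration [13], and for imitation under misspecification [14]. To our knowledge, none covers well-specified linear IRL with efficient planning and all-policy coverage.

We borrow several ideas. Lattice-based functions have been represented by shallow networks to prove hardness of learning [15], [16]. Masking a computation against an observer who sees only a few of its wires is the idea of private circuits [17]. The statistical-query argument uses the orthogonality of parities [18], [19]. The new ingredient is a masking scheme that arises from optimal behavior and regenerates its own masks.

## III. IRL from Short Demonstrations

### A. Problem Statement

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\eta,\gamma)$, and put $H=1/(1-\gamma)$. The state space may be exponentially large. Rewards are $r_\theta=\langle\theta,\phi\rangle$, with known features $\phi(s,a)\in\mathbb R^d$. The soft-optimal values and policy satisfy

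$$Q_\theta=r_\theta+\gamma\mathcal PV_\theta,\qquad V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)},\qquad \pi_\theta=e^{Q_\theta-V_\theta}.$$

The expert is $\pi^*=\pi_{\theta^*}$. Each client holds an independent *clip* $(s_t,a_t)_{t<L}$, generated by $\pi^*$ from $s_0\sim\eta$. The learner also has a simulator that samples $\eta$ and any $\mathcal P(\cdot|s,a)$.

As in [1], a recovered reward is judged by the true return of its policy. Given a bound $r_{\max}\ge\|r_{\theta^*}\|_\infty$, define

$$J(\pi)=\frac{1-\gamma}{r_{\max}}\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_{\theta^*}(s_t,a_t)\in[-1,1].$$

In the lower bounds, the learner may output any policy, including a history-dependent one. Its running time includes the per-step time of that policy.

Let $d_t^\pi$ be the law of $s_t$ under $\pi$. The population likelihood of a clip and its excess are

$$l_L(\theta)=\mathbb E_{\pi^*}\sum_{t<L}\gamma^t\log\pi_\theta(a_t|s_t),$$

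$$\mathcal E_L(\theta)=l_L(\theta^*)-l_L(\theta)=\sum_{t<L}\gamma^t\,\mathbb E_{s\sim d_t^{\pi^*}}\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$

We write $\mathcal E=\mathcal E_\infty$ for the excess on complete trajectories.

### B. An Algorithm for Long Clips

Define $\hat h_\theta(s)$ by running $\pi_\theta$ from $s$ until a random time $t$, chosen with probability $(1-\gamma)\gamma^t$, and returning $H\phi(s_t,a_t)$. The following algorithm uses the gradient of [1], [4] with an estimate of the missing tail.

**Algorithm 1: Likelihood ascent with a completed tail**

Set $\theta_1=0$. For $m=1,\dots,M$:

1. A new client receives $\theta_m$ and computes a tail $z$ by one of two rules.
   - *Repeat:* $z=H\phi(s_{L-1},a_{L-1})$.
   - *Continue:* $z=\hat h_{\theta_m}(s_L)$, where $s_L\sim\mathcal P(\cdot|s_{L-1},a_{L-1})$.
2. The client sends $v_m=\sum_{t<L}\gamma^t\phi(s_t,a_t)+\gamma^Lz-\hat h_{\theta_m}(s_0)$.
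3. The server obtains $\theta_{m+1}$ by projecting $\theta_m+\frac{B}{2H\sqrt M}v_m$ onto the ball of radius $B$.

Return $\bar\theta=M^{-1}\sum_m\theta_m$.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Ergodicity, as in [1]).** Every stationary policy induces an irreducible, aperiodic chain. From every state, its law at time $t$ is within total variation $\kappa\rho^t$ of its stationary law.

We put $\Lambda=1/(1-\gamma\rho)$. This lies between half of $\min\{H,1/(1-\rho)\}$ and that minimum.

**Assumption 2 (Boundedness).** $\|\phi(s,a)\|_2\le1$ and $\|\theta^*\|_2\le B$.

**Assumption 3 (Coverage).** $d_t^\pi\le C\eta$ for every policy $\pi$ and every $t$.

The cryptographic input is a *ridge family*. Fix $n\ge3$ and $q\ge2$, and put

$$X=\{0,\dots,q-1\}^n,\qquad R=n(q-1)^2+1.$$

The family consists of a random key $k\in X$, a full-support law $D_k$ on $X$, and a public function $f:\{0,\dots,R-1\}\to\{\pm1\}$. Both $k$ and $D_k$ (given $k$) are efficiently samplable. Let $F_k(x)=f(\langle k,x\rangle)$.

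The family is *$(S,\delta)$-secure* if no circuit of size $S$ distinguishes, with advantage above $\delta$, independent pairs $(x,F_k(x))$ with $x\sim D_k$ from independent uniform pairs.

Decision-LWE with polynomial modulus [20] gives such a family. It asserts that samples $(a,\langle a,s\rangle+e \bmod q)$ are indistinguishable from uniform, for noise with $|e|<q/8$ except with negligible probability. For a fair bit $m$, take

$$x=\big(a,\ \langle a,s\rangle+e+m\lfloor q/2\rfloor \bmod q\big),\qquad k=(-s\bmod q,\ 1).$$

Let $f=1$ exactly when its argument is within $q/4$ of a multiple of $q$. Then $F_k(x)=(-1)^m$ except with negligible probability, and $(x,m)$ is pseudorandom. Mixing in a $2^{-n}$ fraction of the uniform law ensures full support. By *subexponential LWE* we mean that the resulting family is $(2^{n^c},2^{-n^c})$-secure for some $c>0$.

Alternatively, the Learning With Rounding assumption [21] with polynomial modulus gives a family in which $D_k$ is exactly uniform.

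### B. Important Lemmas

**Lemma 1.** Under Assumption 2:

(a) $V_\theta(s)$ is convex in $\theta$ with gradient $\mathbb E\hat h_\theta(s)$, and $\log\pi_\theta(a|s)$ is $2H$-Lipschitz in $\theta$.

(b) $l_L(\theta)=\mathbb E_{\pi^*}\sum_{t<L}\gamma^tr_\theta(s_t,a_t)-\langle\eta-\gamma^Ld_L^{\pi^*},V_\theta\rangle$.

(c) $|J(\pi^*)-J(\pi_\theta)|\le\sqrt{2\mathcal E(\theta)}$.

*Proof:* The soft value is a maximum of affine functions of $\theta$, with a unique maximizing occupancy measure. This gives convexity and the gradient. Both $V_\theta$ and $Q_\theta$ are therefore $H$-Lipschitz, proving (a). For (b), substitute $\log\pi_\theta=r_\theta+\gamma\mathcal PV_\theta-V_\theta$ and telescope the expectations.

For (c), let $\mathrm{KL}_u$ be the expected divergence at time $u$. By the chain rule and Pinsker's inequality, the normalized expected rewards at time $t$ differ by at most $(2\sum_{u\le t}\mathrm{KL}_u)^{1/2}$. Average with weights $(1-\gamma)\gamma^t$ and apply Jensen's inequality. ∎

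The next lemma represents $f$ by absolute values of affine functions that never vanish. Put

$$c_0=\tfrac12\big(f(0)+f(R-1)\big),\qquad c_j=\tfrac12\big(f(j)-f(j-1)\big)\quad(1\le j<R).$$

For integers $0\le z,j<R$ and $\sigma=\pm1$, put

$$G_{j,\sigma}(z)=\frac{z-j+1/2+\sigma/4}{R}.$$

**Lemma 2.** We have $1/(4R)\le|G_{j,\sigma}(z)|\le1$. Fix $y\in\{-1,0,1\}$, draw $j$ uniformly, and draw $\sigma$ with mean $yc_j$. Then

$$\mathbb E|G_{j,\sigma}(z)|=A(z)+\frac{y\,f(z)}{4R^2},\tag{1}$$

where $A(z)\ge1/4$ does not depend on $y$.

*Proof:* Let $\chi_j=\operatorname{sgn}(z-j+1/2)$. Then $R|G_{j,\sigma}(z)|=|z-j+1/2|+\sigma\chi_j/4$, which gives the first claim. Telescoping gives $\sum_jc_j\chi_j=f(z)$. Finally,

$$A(z)=\frac1{R^2}\sum_j\left|z-j+\tfrac12\right|=\frac{(z+1)^2+(R-1-z)^2}{2R^2}\ge\frac14.\qquad∎$$

### C. Main Results

Given $n,R,\gamma,\rho$, call a distribution over instances *benign* if every instance has two actions and the following properties.

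- Assumptions 1–3 hold with the given $\rho$, with $\kappa=2$, $C=16R(n+1)$, $d\le n(n+1)$, and with $B$ polynomial in $R,H$.
- One public algorithm computes $\pi_\theta(\cdot|s)$ in time polynomial in $R$, $H$, the bit length of $\theta$, and the number of bits of precision.
- $J(\pi^*)\ge1/20$, while the uniform policy has return $0$.

**Theorem 1 (Pseudorandom expert).** *Take an $(S,\delta)$-secure ridge family, and any $L,\gamma,\rho$ with*

$$L\le\frac{\Lambda}{13000R^2}.\tag{2}$$

*There is a benign distribution over instances with the following property. Consider algorithms that use the simulator, $N\ge1$ clips, and time $\mathcal T$, where $(\mathcal TNRH)^{c_*}\le S$ for an absolute constant $c_*$.*

*(i) No such algorithm distinguishes the expert's clips from the uniform policy's clips with advantage above $2n\delta+(4n+5)N2^{-n}$.*

*(ii) Every policy $\hat\pi$ learned by such an algorithm satisfies*

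$$|\mathbb EJ(\hat\pi)|\le2n^2\delta+O(n^2N2^{-n}).$$

*If $D_k$ is uniform, both conclusions hold with $\eta$ and $\mathcal P$ fixed and public.*

A *statistical query of tolerance $\tau$* specifies a function $\psi$ from clips to $[-1,1]$. It receives a number within $\tau$ of the mean of $\psi$ on the expert's clips.

**Theorem 2 (Unconditional bound).** *Let $n\ge3$ and $R=n+1$, and assume (2). There is a benign distribution with a fixed public MDP, $\eta$ uniform on all states, and $d=2(n+1)$. There is also a valid rule for answering queries such that every learner making $Q$ statistical queries of tolerance $\tau$ satisfies*

$$|\mathbb EJ(\hat\pi)|\le4Q\,2^{-n/2}/\tau,$$

*regardless of its computation time.*

Taking the largest $n$ allowed by (2), a constant return requires $Q/\tau\ge\exp(\Omega(\sqrt{\Lambda/L}))$ once $\Lambda/L$ is large.

**Theorem 3 (Upper bounds).** *Let Assumption 2 hold. In (i) and (ii), suppose that $\pi_\theta$ can be sampled.*

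*(i) Under Assumption 1, Algorithm 1 with Repeat satisfies*

$$\mathbb E\mathcal E(\bar\theta)\le\frac{2BH}{\sqrt M}+8\kappa BHe^{-(L-1)/\Lambda}.$$

*(ii) Under Assumption 3, if $L\ge H\ln C$, Algorithm 1 with Continue satisfies $\mathbb E\mathcal E(\bar\theta)\le4BH^2/\sqrt M$.*

*(iii) Under Assumption 3, for $L=1$, a global maximizer $\hat\theta$ of the empirical likelihood of $N$ clips over the ball satisfies*

$$\mathbb E\mathcal E(\hat\theta)=O\big(CBH^2\sqrt{d\log(3N)/N}\big).$$

**Corollary 1 (Threshold).** *Consider instances satisfying Assumptions 1–3, with a simulator and a forward solver.*

*(i) If $L\ge1+\Lambda\ln(32\kappa BH/\epsilon^2)$, an expected return within $\epsilon$ of the expert's is attainable in polynomial time.*

*(ii) Under LWE, for every fixed $\zeta>0$ and all $L\le\Lambda^{1-\zeta}$, there are benign distributions with parameters polynomial in $\Lambda$ on which every polynomial-time learner has expected return $\Lambda^{-\omega(1)}$.*

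*(iii) Under subexponential LWE, (ii) holds for all $L\le\Lambda/(\log\Lambda)^{c'}$, for some constant $c'$.*

**Remarks:** Theorem 3(iii) applies to the hard instances, so their short clips contain enough information. Theorem 1 applies to every efficient use of that information, including centralized training and neural reward models.

Theorem 2 covers federated rounds in which each client computes a bounded update from the broadcast model and one clip, and the average is guaranteed only to tolerance $\tau$. The number of local steps is unrestricted.

Both lower bounds are worst-case statements. Their instances space consequential decisions at least $L$ steps apart, and their polynomial reward scale makes the expert nearly deterministic at those decisions. We make no claim that the benchmarks of [1] are hard.

We first construct the instances. We then identify the expert (Lemma 3), verify that the instances are benign (Lemma 4), and prove that the clips hide the reward.

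#### 1) Construction of the hard instances

Set

$$T=64R^2,\qquad P=(T+1)L,\qquad\lambda=\gamma^L,\qquad Z=\sum_{h<L}\gamma^h.$$

Since $R\ge4$, we have $T\ge1024$. Condition (2) gives $\Lambda\ge200P$, and hence

$$\lambda^{T+1}=\gamma^P\ge0.995,\qquad\rho\ge1-\frac1{200P}.\tag{3}$$

**Levels.** There are $K$ levels. Level $i$ has an initial probability $p_i$ and a successor $i^+$. We use two layouts.

- *Path* (Theorem 1): $K=n$ and $i^+=\min(i+1,K)$, with $p_i=2^{-i}$ for $i<K$ and $p_K=2^{1-K}$.
- *Cycle* (Theorem 2): $K=2$, $i^+=3-i$, and $p_i=1/2$.

Each level has an independent key $k_i$ and an independent fair sign $b_i$.

**States.** A state consists of:

- a context $x=(x_1,\dots,x_K)\in X^K$ and a level $i$;
- a chain label $(j,\sigma)$, with $0\le j<R$ and $\sigma=\pm1$;
- a block $u\in\{1,\dots,T+1\}$ and a phase $h\in\{0,\dots,L-1\}$, forming the clock $(u-1)L+h$;
- a lane $y=\pm1$ and a stored choice $y'=\pm1$.

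Under $\eta$ these components are independent, with $x_l\sim D_{k_l}$, $i\sim p$, and all others uniform.

**Transitions.** Actions are $a=\pm1$. States with $u\le T$ and $h=0$ are *decision states*. There, the action overwrites $y'$. Elsewhere it has no effect. The clock advances by one at each step, and at the end of each block $u\le T$ the lane is set to $y'$. Block $T+1$ is idle.

At the end of the idle block, a fair coin selects one of two transitions.

- *Restart:* draw a new state from $\eta$.
- *Descend:* keep $x$ and enter level $i^+$ at clock $0$. Draw $j$ uniformly and $\sigma$ with mean $yc_j$. Then redraw $y,y'$ uniformly.

A *pass* is one run to the end of the clock, and an *episode* lasts from a draw of $\eta$ until the next restart. Three facts follow from the definition. The context, level and clock evolve independently of the actions. The secrets affect transitions only through fresh draws of $x$. Decisions are at least $L$ steps apart, so **a clip contains at most one decision**.

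**Rewards.** Let $w_u=\lambda^{T-u}u/T$ for $u\le T$, and let $w_{T+1}=0$. At a given state, write

$$g=b_i\,G_{j,\sigma}(\langle k_i,x_i\rangle).$$

Let $\tilde a=a$ at decision states and $\tilde a=y'$ elsewhere. The reward is $\beta\bar r$, where

$$\bar r(s,a)=w_u\,y\,\tilde a\,g,\qquad \beta=r_{\max}=4RT(H+n).\tag{4}$$

Thus the sign of $g$ says whether keeping or switching lanes is rewarded. This reward is linear, with

$$\phi(s,a)=\frac{w_uy\tilde a}{R\sqrt{n+1}}\;e_i\otimes\big(x_i,\ \tfrac12-j+\tfrac\sigma4\big),\qquad\theta^*=\beta\sqrt{n+1}\sum_{l=1}^Ke_l\otimes b_l(k_l,1).$$

Assumption 2 holds with $d=K(n+1)$ and $B=\beta\sqrt{(n+1)KR}$.

#### 2) Proofs of Theorems 1 and 2

**Step 1: The expert.** Write $F_i=F_{k_i}(x_i)$. Let $\pi^\circ$ be uniform away from decision states. At the decision in block $u$ of level $i$, let it choose

$$a_u^\circ=F_{i^+}\operatorname{sgn}(g)^{T-u}.\tag{5}$$

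Each decision is masked by $F_{i^+}$, although the product of two consecutive decisions is $\operatorname{sgn}(g)$.

**Lemma 3 (Masked optimal policy).** *The policy $\pi^\circ$ is optimal for the unregularized reward $\bar r$. At decision states, $\pi^*$ chooses $a_u^\circ$ with probability at least $1-e^{-n}$. Elsewhere, $\pi^*$ is uniform.*

*Proof:* We show that $\pi^\circ$ is greedy for its own action-value function $Q^\circ$. Note that (5) does not depend on the lane.

Consider a pass entered at clock $0$ with a uniform lane. Its first block has mean reward zero. Every later block $u\le T$ pays $w_u|g|$ per step, because $a_{u-1}^\circ a_u^\circ=\operatorname{sgn}(g)$. The expected discounted reward of the pass is therefore $ZW|g|$, where

$$W=\sum_{u=2}^T\lambda^{u-1}w_u=\frac{\lambda^{T-1}}T\sum_{u=2}^Tu\ \ge\ \frac{\lambda^{T-1}T}{2}.\tag{6}$$

The final lane of this pass does not depend on $(j,\sigma)$. Hence neither does the value after the pass.

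Now consider action $a$ at the decision in block $T$ of level $i$. It determines that block's reward. With probability $1/2$, it also determines the law of the chain entered two blocks later. By (1),

$$Q^\circ(s,a)=\mathrm{const}(s)+Za\left(yg+\frac{\lambda^2W}{8R^2}F_{i^+}\right).$$

By (3) and (6), the coefficient of $F_{i^+}$ is at least $4\lambda^{T+1}\ge2$. Since $|g|\le1$, the action $F_{i^+}$ is better than the other by at least $2Z$.

At a decision in block $u<T$, the action affects only the rewards of blocks $u$ and $u+1$. Using $a_{u+1}^\circ g=a_u^\circ|g|$, we get

$$Q^\circ(s,a)=\mathrm{const}(s)+Za\big(w_uyg+\lambda w_{u+1}|g|\,a_u^\circ\big).$$

Thus $a_u^\circ$ is better by at least

$$2Z(\lambda w_{u+1}-w_u)|g|=\frac{2Z\lambda^{T-u}|g|}{T}\ge\frac1{4RT}.$$

At all other states the two actions are equivalent. So $\pi^\circ$ is optimal, and $\pi^*$ is uniform at those states.

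Finally, discounted entropy lies in $[0,H\ln2]$, so $0\le Q_{\theta^*}-\beta Q^\circ\le H\ln2$. The log-odds of $a_u^\circ$ under $\pi^*$ are at least $\beta/(4RT)-H\ln2\ge n$. ∎

Equation (6) is the source of the amplification. A terminal incentive of constant size masks all $T$ decisions, while their accumulated value grows linearly in $T$.

**Step 2: The environment.**

**Lemma 4.** *Both layouts are benign. Moreover, under every policy and at every time, each level $i$ and clock value $c$ satisfy*

$$\Pr(\text{level}=i,\ \text{clock}=c)\le\frac{2(n+1)p_i}{P}.\tag{7}$$

*Proof:* *Coverage.* The expected number of passes at level $i$ in one episode is at most $(n+1)p_i$. In the path layout it equals $ip_i$ for $i<K$ and $(K+1)p_K$ for $i=K$. In the cycle layout it equals $1$.

The clock is a Markov chain with invariant measure

$$\mu(c)=\frac1P\left(1+\frac{c+1}P\right),\qquad0\le c<P.$$

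This measure dominates the initial uniform law, so it dominates the clock's law at every time. A restart therefore occurs at any given time with probability at most $\mu(P-1)/2=1/P$.

Summing over their starting times, the episodes after the first contribute at most $(n+1)p_i/P$ to (7). In the first episode, the current time and clock determine the initial clock, which has probability $1/P$ and is independent of the sequence of levels. That episode also contributes at most $(n+1)p_i/P$. This proves (7).

The context always has its initial law and is independent of the level and clock. The remaining components $(j,\sigma,y,y')$ take $8R$ values and are uniform under $\eta$. Hence $C=16R(n+1)$ is valid.

*Ergodicity.* A restart is reachable from every state, $\eta$ has full support, and a state with clock $P-1$ can restart to itself. So the chain is irreducible and aperiodic.

From any state, the first three coins all select restart with probability $1/8$. The third restart then occurs at time $t_0+U+U'$, where $t_0\in[1,P]$ is fixed and $U,U'$ are independent and uniform on $\{1,\dots,P\}$. Each integer in $[5P/4,7P/4]$ has conditional probability at least $(P/4-1)/P^2\ge1/(5P)$. There are at least $2P/5$ such integers.

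For a stationary policy, the laws at time $2P$ from all starting states thus share a component of mass at least $1/100$. By (3), the distance to stationarity is at most

$$0.99^{\lfloor t/(2P)\rfloor}\le2\left(1-\frac1{200P}\right)^t\le2\rho^t.$$

*Planning.* Restart times do not depend on actions. The value after the next restart therefore adds the same amount to both actions' soft Q-values. To compute $\pi_\theta(\cdot|s)$, freeze $x$, treat restart as termination, and run soft value iteration on the remaining $8RKP$ states.

*Returns.* Under the uniform policy, $\tilde a$ is a fair sign independent of $y$ and $g$, so the return is zero.

Under $\pi^\circ$, every block has nonnegative mean reward. If an episode starts in block $u_0$, each block $u\ge u_0+2$ of its first pass pays $w_u|g|$ per step. By (3) and Lemma 2 with $y=0$, the expected discounted $\bar r$-reward of an episode is at least

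$$0.995^2\cdot\frac L4\sum_{u=2}^T\frac uT\cdot\frac{u-2}{T+1}\ \ge\ 0.995^2\cdot\frac L4\cdot\frac{2T-5}6\ \ge\ 0.0816P.$$

The episode length $\Delta$ has mean $(P+1)/2+P\le1.51P$. Episodes are independent and identically distributed, and $1-\mathbb E\gamma^\Delta\le(1-\gamma)\mathbb E\Delta$. Therefore

$$J(\pi^\circ)\ge\frac{(1-\gamma)\,0.0816P}{1-\mathbb E\gamma^\Delta}\ge0.054.$$

Soft optimality gives $J(\pi^*)\ge J(\pi^\circ)-(\ln2)/\beta\ge1/20$. ∎

**Step 3: Hiding the reward.**

*Proof of Theorem 1:* Use the path layout. For $m=0,\dots,n$, define a world $\mathcal W_m$ as follows.

- In clips, decisions at levels below $m$ follow (5). All other actions are uniform.
- In every draw from $\eta$, including the simulator's draws, $x_l\sim D_{k_l}$ for $l\le m$, and $x_l$ is uniform for $l>m$.

By (7), a clip has a decision at level $n$ with probability at most

$$LT\cdot\frac{2(n+1)p_n}P\le4(n+1)2^{-n}.$$

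Together with Lemma 3, this shows that the real world and $\mathcal W_n$ can be coupled to agree except with probability $N\xi$, where $\xi=(4n+5)2^{-n}$.

In $\mathcal W_m$, the key $k_m$ enters only through the pairs $(x_m,F_m)$. Indeed, the actions at level $m$ are uniform, and $F_m$ is used only as the mask at level $m-1$.

Given challenge pairs, we can thus simulate a world by drawing all other secrets ourselves and taking $x_m$ from a new pair at each draw of $\eta$. Real pairs produce $\mathcal W_m$. Each label is used at most once, because a clip contains at most one decision. Uniform pairs therefore turn the decisions at level $m-1$ into independent fair signs, and produce $\mathcal W_{m-1}$.

The simulation has size polynomial in $\mathcal T,N,R,H$. So the two worlds are indistinguishable up to advantage $\delta$, *even for a test that is given all the signs and all keys $k_l$ with $l<m$*.

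For (i), these $n$ steps lead from $\mathcal W_n$ to $\mathcal W_0$. Another $n$ steps, which discard the labels, lead from the uniform policy in the real environment to $\mathcal W_0$. The total advantage is at most $2n\delta+N\xi$.

For (ii), write $J=\sum_iJ_i$, where $J_i$ counts only the rewards at level $i$. Fix $i$ and consider the following experiment. Run the learner. Then run its policy in the simulator until a time $t$ chosen with probability $(1-\gamma)\gamma^t$. Output $\bar r(s_t,a_t)$ if $t<nH$ and the level is $i$, and output zero otherwise. In the real world, the mean output is within $e^{-n}$ of $\mathbb EJ_i(\hat\pi)$.

Computing this output requires only the secrets $k_i$ and $b_i$. We may therefore pass from $\mathcal W_n$ to $\mathcal W_i$, changing the mean by at most $2\delta$ per step. In $\mathcal W_i$, neither the clips nor the simulator depend on $b_i$. The output is $b_i$ times a variable independent of $b_i$, so its mean is zero. Hence

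$$|\mathbb EJ_i(\hat\pi)|\le2n\delta+2N\xi+e^{-n}.$$

Summing over $i$ proves (ii). If $D_k$ is uniform, $\eta$ and $\mathcal P$ contain no secrets. ∎

*Proof of Theorem 2:* Use the cycle layout with $q=2$, uniform keys and contexts, and $f(z)=(-1)^z$. Then $\eta$ is uniform and the MDP contains no secrets. Let $\mathbb E_0$ denote expectation over clips of the uniform policy. Let $E_i$ be the event that the clip has a decision at level $i$.

Relative to this law, clips of $\pi^\circ$ have density $1+a\,a_u^\circ$ on $E_1\cup E_2$, where $a$ is the action at the decision. Elsewhere the density is $1$. For a fixed query $\psi$, equation (5) gives

$$\mathbb E_{\pi^\circ}\psi-\mathbb E_0\psi=\sum_{i=1}^2\Pr(E_i)\;\mathbb E_{v\sim\mathrm{Unif}(X)}\big[\Psi_i(v)(-1)^{\langle k_{i^+},v\rangle}\big],$$

where

$$\Psi_i(v)=\mathbb E_0\big[\psi\,a\operatorname{sgn}(g)^{T-u}\ \big|\ E_i,\ x_{i^+}=v\big].$$

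Here $|\Psi_i|\le1$, and $\Psi_i$ does not depend on $k_{i^+}$. By Parseval's identity, its Fourier coefficient at the uniform key $k_{i^+}$ has mean absolute value at most $2^{-n/2}$. Lemma 3 then yields

$$\mathbb E_{k,b}\big|\mathbb E_{\pi^*}\psi-\mathbb E_0\psi\big|\le2^{-n/2}+2e^{-n}\le2^{1-n/2}.\tag{8}$$

Answer each query with $\mathbb E_0\psi$ whenever that is valid, and with the true mean otherwise. Compare this with the run in which every answer is $\mathbb E_0\psi$. The queries and output of that run are independent of the secrets, so its expected return is zero by the symmetry of the signs.

By (8) and Markov's inequality, the two runs differ with probability at most $Q2^{1-n/2}/\tau$. Their returns differ by at most $2$, which proves the bound. ∎

#### 3) Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3:* Both tail rules give $\|v_m\|\le2H$. Telescoping the squared distances to $\theta^*$ gives the usual projected-gradient inequality

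$$\frac1M\sum_m\langle v_m,\theta^*-\theta_m\rangle\le\frac{2BH}{\sqrt M}.\tag{9}$$

(i) The function $l_\infty$ is concave by Lemma 1. For $t\ge L$, Assumption 1 gives

$$\|\mathbb E_{\pi^*}\phi(s_t,a_t)-\mathbb E_{\pi^*}\phi(s_{L-1},a_{L-1})\|\le4\kappa\rho^{L-1}.$$

Thus $v_m$ estimates $\nabla l_\infty(\theta_m)$ with bias at most $4\kappa H(\gamma\rho)^{L-1}$. Combine this with (9), concavity, $\|\theta^*-\theta_m\|\le2B$, and $\gamma\rho\le e^{-1/\Lambda}$.

(ii) We have $\gamma^LC\le1$, so $\eta-\gamma^Ld_L^{\pi^*}$ is a nonnegative measure. By Lemma 1, $l_L$ is concave and $v_m$ is an unbiased estimate of its gradient. So (9) gives $\mathbb E\mathcal E_L(\bar\theta)\le2BH/\sqrt M$. Coverage also gives

$$\mathcal E\le\mathcal E_L+\gamma^LCH\,\mathcal E_1\le2H\mathcal E_L.$$

(iii) The function $\log\pi_\theta+\log|\mathcal A|$ vanishes at $\theta=0$ and is $2H$-Lipschitz. The ball has a $B/N$-net with at most $(3N)^d$ points. Hoeffding's inequality on this net bounds the expected uniform deviation of the empirical likelihood by $O(BH\sqrt{d\log(3N)/N})$. The same bound follows for $\mathbb E\mathcal E_1(\hat\theta)$, and coverage gives $\mathcal E\le CH\mathcal E_1$. ∎

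*Proof of Corollary 1:* For (i), take $M=\lceil(8BH/\epsilon^2)^2\rceil$ in Theorem 3(i) and apply Lemma 1(c).

For the lower bounds, set $\gamma=\rho$, so that $H\le2\Lambda$. Since $R$ is polynomial in $n$, choosing $n=\lfloor\Lambda^a\rfloor$ for a small enough $a>0$ ensures (2) whenever $L\le\Lambda^{1-\zeta}$ and $\Lambda$ is large. Every polynomial in $\Lambda$ is then polynomial in $n$, and Theorem 1 gives (ii).

With $(2^{n^c},2^{-n^c})$-security and $c\le1$, choose $n=\lceil(\log\Lambda)^{2/c}\rceil$. Then $R$ is polylogarithmic in $\Lambda$, while $2^{n^c}$ exceeds every polynomial in $\Lambda$. Theorem 1 gives (iii). ∎

## V. Conclusions

Under LWE, a polynomial number of clients cannot in general compensate for demonstrations much shorter than both the discount horizon and the mixing time. This remains true with a linear reward, a correct behavioral model, efficient planning, and coverage of every policy. For statistical-query aggregation, the obstruction is unconditional. Demonstrations longer than that time scale by a logarithmic factor make the problem tractable.

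Two questions remain open. One is to close the polylogarithmic gap in Corollary 1. The other is whether hardness persists when the expert gives every action a constant probability.
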